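# Hypergraph $p$-Laplacian equations: sharp estimates at the labels and convergence rates to the $(d+2p)$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Burger introduced a simplified hypergraph $p$-Laplacian equation for semi-supervised learning, whose unique solution lies between the smallest and the largest label. We strengthen this well-posedness theorem to one that is uniform in the size of the data. On the $\varepsilon$-ball hypergraph of $n$ random points in $\mathbb R^d$, and for every $p>1$, the spikes of the solution have height $O(\varepsilon^{\alpha})$ with $\alpha=2p/(d+2p-1)$, and this order is attained. If $\varepsilon\to0$ and $n\varepsilon^{d+2}/\log n\to\infty$, the solution converges uniformly, at an explicit rate, to that of a weighted $(d+2p)$-Laplacian equation. The error is exactly of order $\varepsilon^\alpha$ when $d\ge 6p+1$ and $n\varepsilon^{d+4p}\ge\log n$. Convergence was previously known only for $p=2$, for larger $\varepsilon$, and without a rate.

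## 1. Introduction

A hypergraph records relations among groups of data points, and these relations can be used to extend a few known labels to a large dataset. Let $H=(V,E,W)$ be a finite connected hypergraph with positive weights $W=\{w_e\}_{e\in E}$. Let labels $\ell_a\in\mathbb R$ be given on a nonempty set $L\subset V$. Starting from the regularization of Hein et al. [10], Shi and Burger [18] proposed to extend the labels by solving

$$
\begin{cases}
\mathcal Lu(x):=\displaystyle\sum_{e\ni x}w_e\,\Phi\Big(\max_e u+\min_e u-2u(x)\Big)=0,& x\in V\setminus L,\\
u(a)=\ell_a,& a\in L,
\end{cases}\tag{1}
$$

where $p>1$ and $\Phi(s)=|s|^{p-2}s$. Their main results [18, Theorems 2.6 and 2.7] are a comparison principle for solutions and the existence of a unique solution, with the estimate

$$\min_L\ell\le u\le\max_L\ell.\tag{2}$$

Estimate (2) allows a solution that is nearly constant off $L$ and has spikes of order one on $L$. Such solutions do occur for the graph $p$-Laplacian with $p\le d$ [19]. For (1), the suppression of spikes was observed numerically in [18], and the relation to the classical $p$-Laplacian was left for future work.

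The closest later result is due to Shi [17]. It concerns the $\varepsilon$-ball hypergraph of $n$ random points in $\mathbb R^d$ and a family of equations with $\Phi(s)=s$, which contains (1) for $p=2$. In that case the solutions converge to the solution of a weighted $(d+4)$-Laplacian equation. The theorem requires $n\varepsilon^{2d}\gg\log n$ for $d\geq3$ and $n\varepsilon^4\gg(\log n)^{3/2}$ for $d=2$, and it gives no rate. On graphs, Calder [6] proved convergence for the game-theoretic $p$-Laplacian on the torus when $n\varepsilon^{\max\{d+4,3d/2\}}\gg\log n$, together with Hölder estimates below the critical exponent. Rates for Lipschitz learning were obtained in [4].

The aim of this paper is to replace (2) by sharp estimates that are uniform in $n$, for all $p>1$. Set

$$
q=d+2p,\qquad \alpha=\frac{q-d}{q-1}=\frac{2p}{d+2p-1},\qquad 
\delta=\Big(\frac{\log n}{n\varepsilon^{d+2}}\Big)^{1/2},\qquad h=\Big(\frac{\log n}{n\varepsilon^{d}}\Big)^{\frac2{d+1}}.\tag{3}
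$$

When $\varepsilon$ and $\delta$ are small, we show that with high probability the solution $u_n$ of (1) satisfies
$$|u_n(x)-\ell_a|\le C(|x-a|+\varepsilon)^\alpha .$$
The reverse inequality holds at the unlabeled vertices near every largest or smallest label, hence near every label in binary classification. We also prove
$$c\,\varepsilon^\alpha\le\max_V|u_n-u|\le C\big(\varepsilon^\alpha+\varepsilon^{1/4}+h^{1/4}+\delta^{1/2}\big),$$
where $u$ solves a weighted $q$-Laplacian equation with a Neumann condition. Since $q>d$, equation (1) remains well-posed in the limit for every $p>1$ in every dimension $d\geq2$. Unlike [17], we take the domain and the density to be smooth and the hyperedge weights to be constant.

Section 2 treats arbitrary hypergraphs. It repairs a gap in the comparison principle of [18] and extends that principle to inhomogeneous inequalities. Section 3 contains the results on point clouds (Theorems 3.9–3.11), and Section 4 concludes the paper.

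## 2. Hypergraph $p$-Laplacian equations

The operator $\mathcal L$ is continuous, is unchanged when a constant is added to its argument, and satisfies $\mathcal L(\lambda u)=\Phi(\lambda)\mathcal Lu$. It is also monotone:

$$u-v\le (u-v)(x)\ \text{ on every hyperedge through }x\quad\Longrightarrow\quad \mathcal Lu(x)\le\mathcal Lv(x).\tag{4}$$

### 2.1. The comparison principle

The proof of [18, Theorem 2.6] uses $\min u_1-\min u_2\le\min(u_1-u_2)$, whereas only the opposite inequality holds in general. We argue instead at an extreme point of the contact set, as is done for the infinity Laplacian in [1, 13].

**Theorem 2.1.** *Let $f:V\setminus L\to\mathbb R$ be nonnegative or nonpositive. If $\mathcal Lu\ge f\ge\mathcal Lv$ on $V\setminus L$, then $\max_V(u-v)=\max_L(u-v)$.*

*Proof.* Replacing $(u,v,f)$ by $(-v,-u,-f)$ if necessary, assume $f\ge0$. Let $m=\max_V(u-v)$ and $S=\{u-v=m\}$, and let $S'$ be the set of maximum points of $u|_S$. Take $x\in S'\setminus L$. For every $e\ni x$,
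$$\max_eu-u(x)\le\max_ev-v(x),\qquad \min_eu-u(x)\le\min_ev-v(x).$$
Since $\mathcal Lu(x)\ge\mathcal Lv(x)$, all these inequalities are equalities. If $z$ maximizes $u$ on $e$, then $u(z)=\max_ev+m\ge v(z)+m$. Hence $z\in S$, and so $\max_eu=u(x)$.

Now $\mathcal Lu(x)\ge0$ forces $u$ to be constant on every $e\ni x$. Every $z\in e$ is then a maximizer, so $e\subset S'$. By connectivity, $S'$ meets $L$. ∎

### 2.2. Unique solvability

**Theorem 2.2.** *For every $f$, the problem $\mathcal Lu=f$ on $V\setminus L$, $u=\ell$ on $L$, has a solution. It is unique if $f$ does not change sign, and it satisfies (2) if $f=0$.*

*Proof.* The last two claims follow from Theorem 2.1. For existence we use Perron's method.

Let $j(x)$ be the least number of hyperedges in a chain from $x$ to $L$, and let $b(x)=\sum_{i=1}^{j(x)}M^{-i}$. Suppose $j(x)=j\ge1$. Then $\max_eb+\min_eb-2b(x)$ equals $-M^{-j}$ for some $e\ni x$ and is at most $M^{-j-1}$ for all $e\ni x$. Thus $\mathcal Lb<0$ off $L$ for large $M$, and $\bar u=\max\ell+Cb$ satisfies $\mathcal L\bar u\le-|f|$ for large $C$.

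Consider the functions $u\le\bar u$ with $u=\ell$ on $L$ and $\mathcal Lu\ge f$ off $L$. One of them equals $\min\ell-Cb$ off $L$. They form a closed set, which by (4) is stable under maxima, so there is a largest one, $u$. If $\mathcal Lu(x)>f(x)$, then $u(x)<\bar u(x)$ by (4), and $u(x)$ could be increased slightly. Hence $\mathcal Lu=f$. ∎

The sign condition cannot be dropped. Take one hyperedge $\{a,x,x'\}$ with $L=\{a\}$. The functions $(0,s+1,s-1)$ with $|s|\le1$ all have the same values of $\mathcal L$ at $x$ and $x'$. In particular, the hypothesis $\mathcal Lu\ge\mathcal Lv$ of [17, Proposition 2] does not suffice for comparison. A similar phenomenon is known for the infinity Laplacian [15].

## 3. Hypergraph $p$-Laplacian equations on point clouds

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. Let $\mu$ be a probability measure on $\Omega$ with positive density $\rho\in C^\infty(\overline\Omega)$, and extend $\rho$ smoothly to a neighborhood of $\overline\Omega$. Fix a finite set $L\subset\Omega$ with labels that are not all equal.

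Let $X_1,\dots,X_n$ be independent samples of $\mu$, and let $V=L\cup\{X_1,\dots,X_n\}$. Each $y\in V$ gives one hyperedge $e_y=V\cap\overline B(y,\varepsilon)$ of weight one. We write $u_n$ for the solution of (1).

Positive constants $c,C$, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $p,\Omega,\rho,L,\ell$. With the notation (3), **we assume throughout that $n\ge3$ and $\varepsilon+\delta\le c_0$**, where $c_0$ is a sufficiently small constant of this kind. We have $\varepsilon^{d+2}\delta^2=(\log n)/n$ and $h=(\varepsilon\delta)^{4/(d+1)}$. Hence $n$ is large, $k:=n\varepsilon^d$ is large compared with $\log n$, and

$$\varepsilon\ge 1/n,\qquad h\le n^{-c}.\tag{5}$$

Fix $\zeta\in C_c^\infty(\mathbb R^d)$ that is nonpositive on $\overline\Omega$ and equals the signed distance near $\partial\Omega$. Then $\nu=\nabla\zeta$ extends the outer normal.

### 3.1. The continuum equation

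Let $u$ be the unique minimizer of $\int_\Omega\rho^2|\nabla u|^q$ in $W^{1,q}(\Omega)\subset C(\overline\Omega)$ subject to $u=\ell$ on $L$. It takes values in $[\min\ell,\max\ell]$ and is the weak solution of

$$\Delta_q^\rho u:=\rho^{-2}\operatorname{div}(\rho^2|\nabla u|^{q-2}\nabla u)=0\ \text{ in }\Omega\setminus L,\qquad u=\ell\ \text{ on }L,\qquad\partial_\nu u=0\ \text{ on }\partial\Omega.\tag{6}$$

Where $\nabla\varphi\ne0$, put $\xi=\nabla\varphi/|\nabla\varphi|$ and
$$\mathcal N\varphi=\frac{\Delta_q^\rho\varphi}{|\nabla\varphi|^{q-1}}=\frac{\Delta\varphi+(q-2)\,\xi^TD^2\varphi\,\xi}{|\nabla\varphi|}+2\nabla\log\rho\cdot\xi .$$
For a smooth function $\Gamma$ with $\Gamma'>0$,

$$\mathcal N(\Gamma(\varphi))=\mathcal N\varphi+(q-1)\frac{\Gamma''(\varphi)}{\Gamma'(\varphi)}|\nabla\varphi|.\tag{7}$$

In the next two lemmas, $x_0\in\overline\Omega$, $s>0$ is small, $m>0$, and $f\ge0$ is a constant. The function $w\in W^{1,q}$ is a weak solution of $-\Delta_q^\rho w=f$ in $\Omega\cap B(x_0,3s)$, with the homogeneous Neumann condition on $\partial\Omega\cap B(x_0,3s)$.

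**Lemma 3.1.** *Suppose that $|w-w(x_0)|\le m$ in $\Omega\cap B(x_0,s)$ and $fs^q\le m^{q-1}$. Then $z\mapsto(w(x_0+sz)-w(x_0))/m$ has $C^{1,\beta}$ norm at most $C$ for $|z|\le1/2$, up to the boundary, with a fixed $\beta>0$. If also $|\nabla w(x_0)|\ge c_1m/s$, then*
$$|D^jw|\le Cms^{-j}\quad\text{in }\overline\Omega\cap B(x_0,cs),\qquad1\le j\le4,$$
*with constants that also depend on $c_1$.*

This is standard regularity theory. The first assertion is the gradient estimate of [7, 20] in the interior and of [14] at the boundary. Under the extra hypothesis it makes the rescaled equation uniformly elliptic in a fixed neighborhood of the origin. The second assertion then follows from the interior and Neumann Schauder estimates [9, Chapter 6].

A one-sided bound is enough to apply Lemma 3.1. The proof uses the classical logarithmic test function; see [16].

**Lemma 3.2.** *If $w\ge w(x_0)-m$ in $\Omega\cap B(x_0,3s)$, then $|w-w(x_0)|\le Cm$ in $\Omega\cap B(x_0,s)$, and $fs^q\le Cm^{q-1}$.*

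*Proof.* Let $\tilde w=w-w(x_0)+2m\ge m$. Take a cutoff $\chi$ supported in $B(x_0,3s)$, equal to one on $B(x_0,2s)$, with $|\nabla\chi|\le C/s$. Testing with $\chi^q\tilde w^{1-q}$ and using Young's inequality gives
$$\int_\Omega\chi^q|\nabla\log\tilde w|^q+f\int_\Omega\chi^q\tilde w^{1-q}\le Cs^{d-q}.$$
Since $q>d$, Morrey's inequality bounds the oscillation of $\log\tilde w$ on $\Omega\cap B(x_0,s)$ by $C$. Thus $\tilde w\le Cm$ there. The second integral now gives $fs^dm^{1-q}\le Cs^{d-q}$. ∎

The behavior at a label follows from the blow-up argument of Kichenassamy and Véron [12].

**Lemma 3.3.** *Let $U\in W^{1,q}$ satisfy $\Delta_q^\rho U=0$ in a punctured neighborhood of $a\in\Omega$, with $U(a)=0$. Then $\gamma=\lim_{x\to a}U(x)/|x-a|^\alpha$ exists and is finite. If $\gamma=0$, the equation holds across $a$. If $\gamma\ne0$, then near $a$*

$$|\nabla U|\asymp|x-a|^{\alpha-1},\qquad|D^jU|\le C|x-a|^{\alpha-j}\quad(j\le4),\tag{8}$$

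*with constants depending on $U$.*

*Proof.* Take $a=0$. Since $(q-1)(\alpha-1)=1-d$, the function $b=|x|^\alpha-|x|^{\alpha+1/2}$ satisfies $\mathcal Nb\le-c|x|^{-1/2}+C<0$ for small $x\neq0$. Comparison of weak solutions gives $|U|\le C|x|^\alpha$. By Lemma 3.1, the functions $U_s(z)=s^{-\alpha}U(sz)$ are precompact in $C^1_{\rm loc}(\mathbb R^d\setminus\{0\})$ as $s\to0$, and their limits are $q$-harmonic.

Let $\gamma$ be the upper limit of $U/|x|^\alpha$, attained along $x_i\to0$. A subsequential limit of $U_{|x_i|}$ lies below the $q$-harmonic function $\gamma|z|^\alpha$ and touches it on the unit sphere. The contact set is open. For $\gamma=0$ this follows from Harnack's inequality. For $\gamma\neq0$ it follows from the linear strong maximum principle, since the common gradient at a contact point is nonzero. So the limit is $\gamma|z|^\alpha$.

The flux $\int_{|x|=s}\rho^2|\nabla U|^{q-2}\partial_rU$ does not depend on $s$. Passing to the limit shows that it equals $\rho(0)^2|\mathbb S^{d-1}|\,|\alpha\gamma|^{q-2}\alpha\gamma$. The same formula holds for the lower limit of $U/|x|^\alpha$, so the two limits agree.

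If $\gamma=0$, the flux vanishes and the weak equation holds across $0$. If $\gamma\ne0$, then (8) follows from the $C^1_{\rm loc}$ convergence $U_s\to\gamma|z|^\alpha$ and Lemma 3.1. ∎

Let $\gamma_a$ be this limit for $U=u-\ell_a$, and let $L'=\{a\in L:\gamma_a\ne0\}$. Then $\Delta_q^\rho u=0$ in $\Omega\setminus L'$, and $u$ is Lipschitz away from $L'$. Since $u$ is not constant, the strong maximum principle shows that $L'$ contains every point with a largest or smallest label.

### 3.2. The consistency of the hypergraph operator

Let $B$ be the unit ball. We first prove two deterministic lemmas.

**Lemma 3.4.** *Let $G=G_e+G_o$ and $S=S_e+S_o$ be polynomials of degree at most three, split into even and odd parts. Suppose that the coefficients of $G_e,S_o$ are $O(t)$ and those of $G_o,S_e$ are $O(t^2)$, with $t$ small. Let $|\xi|=1$, and let $Y$ be a symmetric random variable with $|Y|\le Ch$. Then*
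$$\mathbb E\int_B\Phi(\xi\cdot y+G+Y)(1+S)\,dy=\int_B\big(\Phi'(\xi\cdot y)G_e+\Phi(\xi\cdot y)S_o\big)dy+O(t^3+th).$$

*Proof.* Choose coordinates with $\xi\cdot y=y_1$. Let $J(A,A',s)$ be the integral on the left for $A=(G_e,S_o)$, $A'=(G_o,S_e)$ and $Y=s$.

The function $J$ is smooth near zero, although $\Phi$ need not be. To see this, split $\Phi$ into a smooth function and a continuous function supported in $(-\frac12,\frac12)$. For the latter, write $y=(y_1,\sqrt{1-y_1^2}\,z)$ with $|z|<1$. For fixed $z$ and $|y_1|<\frac34$, use $y_1+G(y)+s$ as the variable of integration. The parameters then occur only in a smooth factor.

The substitution $y\mapsto-y$ gives $J(-A,A',-s)=-J(A,A',s)$. Hence $\frac12(J(A,A',s)+J(A,A',-s))$ is odd in $A$, and it equals
$$\partial_AJ(0,0,0)A+O\big(|A|^3+|A||A'|+|A||s|\big).$$
The derivative can be taken under the integral by dominated convergence. For $p<2$ we use here that $|\Phi(y_1+s)-\Phi(y_1)|\le C|s||y_1|^{p-2}$. ∎

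**Lemma 3.5.** *Let $x\in\Omega$ with $\operatorname{dist}(x,\partial\Omega)<\varepsilon$, and let $\Sigma=\{y\in B:x+\varepsilon y\notin\Omega\}$. If $|\xi|=1$, $s\ge0$ and $\xi\cdot\nu(x)\ge C(s+\varepsilon)$ with $C$ large, then*
$$\int_\Sigma\Phi(\xi\cdot y-s)\rho(x+\varepsilon y)\,dy\ge0 .$$

*Proof.* Write $y=(y',y_d)$ with $y_d=y\cdot\nu(x)$, and let $b=\operatorname{dist}(x,\partial\Omega)/\varepsilon$. The set $\Sigma$ is the part of $B$ above a graph $y_d=b+O(\varepsilon|y'|^2)$. Let $\Sigma_0=B\cap\{y_d\ge b\}$. Since $|y'|^2\le2(1-y_d)$ in $B$, we have $|y'|^2\le4(1-b)$ on $\Sigma\cup\Sigma_0$. Thus $|\Sigma\triangle\Sigma_0|\le C\varepsilon(1-b)^{(d+1)/2}\le C\varepsilon|\Sigma_0|$, and for bounded $\Psi$,

$$\int_\Sigma\Psi\,\frac{\rho(x+\varepsilon y)}{\rho(x)}\,dy\ge\int_{\Sigma_0}\Psi\,dy-C\varepsilon|\Sigma_0|\sup_{\Sigma\cup\Sigma_0}|\Psi|.\tag{9}$$

On $\Sigma_0$ we pair $y'$ with $-y'$ and use
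$$\Phi(\lambda+\tau)+\Phi(\lambda-\tau)\ge c\lambda(\lambda+|\tau|)^{p-2},\qquad\lambda>0.$$

If $b\le\frac12$, the pairing gives $\int_{\Sigma_0}\Phi(\xi\cdot y)\ge c\xi_d$. Also $\int_B|\Phi(\xi\cdot y-s)-\Phi(\xi\cdot y)|\le Cs$. The claim follows from (9).

If $b>\frac12$, then $\xi\cdot y-s\ge\xi'\cdot y'+\xi_d/8$ on $\Sigma$. Take $\Psi=\Phi(\xi'\cdot y'+\xi_d/8)$ and $M=\xi_d+|\xi'|\sqrt{1-b}\le2$. The quantity $\xi_d+|\xi'\cdot y'|$ is $O(M)$ on $\Sigma\cup\Sigma_0$ and is comparable to $M$ on a fixed fraction of $\Sigma_0$. So the right side of (9) is at least $(c\xi_d-C\varepsilon M)M^{p-2}|\Sigma_0|\ge0$. ∎

A *cap of height $s$* is a set $\{z\in\overline B(y,\varepsilon):\theta\cdot(z-y)\ge(1-s)\varepsilon\}$, with center $y\in\mathbb R^d$ and direction $\theta\in\mathbb S^{d-1}$. Its volume is $\varepsilon^d\kappa(s)$, where $\kappa$ is convex on $[0,1]$ and $\kappa(s)\asymp s^{(d+1)/2}$ there.

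Balls and caps form a class of finite VC dimension. By the relative deviation inequalities [3, Section 5.1], with probability at least $1-n^{-3}$ every such set $K$ contains between $\frac12n\mu(K)-C\log n$ and $2n\mu(K)+C\log n$ samples. Let $\bar h$ be a large fixed multiple of $h$. On this event:

- **(a)** Every cap of height $\bar h$ contained in $\Omega$ contains a sample.
- **(b)** Every cap of height $4\bar h$ contains at most $C\log n$ samples.
- **(c)** Every ball centered in $\overline\Omega$ with radius in $[\varepsilon/4,2\varepsilon]$ contains between $ck$ and $Ck$ samples.

By (c) the hypergraph is connected, so $u_n$ is well defined.

The maximum of a smooth function over a hyperedge can fall short of its maximum over the ball by about $\varepsilon h$. This may be much larger than the terms of order $\varepsilon^2$ that determine the limit. The next proof shows that it cancels, on average, against the corresponding error in the minimum.

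**Proposition 3.6.** *There is a constant $C_*$ such that, with probability at least $1-Cn^{-2}$, properties (a)–(c) and the following statement hold. Let $x\in V$ with $\operatorname{dist}(x,L)>2\varepsilon$, and let $C_*\varepsilon\le r\le1$. Let $\varphi\in C^4(\overline B(x,2\varepsilon))$ satisfy*
$$g:=|\nabla\varphi(x)|>0,\qquad|D^j\varphi|\le g\,r^{1-j}\quad(j=2,3,4).$$
*If $\operatorname{dist}(x,\partial\Omega)\le2\varepsilon$, assume also that $\nu(x)\cdot\nabla\varphi(x)\ge C_*g(\varepsilon/r+\sqrt h)$. Then*
$$\mathcal N\varphi(x)\le-C_*\Big(\frac{\varepsilon^2}{r^3}+\frac hr+\delta\Big)\quad\Longrightarrow\quad\mathcal L\varphi(x)<0 .$$

*Proof.* We translate $x$ to the origin and divide lengths by $\varepsilon$. The constants below do not depend on $C_*$, provided it is large.

*Step 1: reduction to polynomials.* Let $t\geq\varepsilon$ be $\varepsilon/r$ rounded up to a power of two. On $\overline B(0,2)$,
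$$\hat\varphi(z):=\frac{\varphi(x+\varepsilon z)-\varphi(x)}{\varepsilon g}=F(z)+O(t^3),\qquad F(z)=\xi\cdot z+Q(z)+Q_3(z).$$
Here $|\xi|=1$, $Q=O(t)$ is a quadratic form, and $Q_3=O(t^2)$ is a cubic form. By (5) we may round the Taylor coefficients within $n^{-3}\le t^3$, so that $(t,F)$ belongs to a deterministic family with at most $n^C$ members.

For $|y|\le1$, the maximum and minimum of $F$ on $\overline B(y,1)$ are attained at points $y+\theta^\pm(y)$ with $\theta^\pm=\pm(\nabla F/|\nabla F|)(y+\theta^\pm)$. This fixed point equation shows that $\theta^\pm$ are unique and $Ct$-Lipschitz in $y$. With $\Pi$ the projection onto $\xi^\perp$, it also gives
$$\theta^\pm=\pm\xi\pm\Pi\nabla Q(y\pm\xi)+O(t^2).$$
Using $\pm\xi\cdot\theta^\pm=1-\frac12|\theta^\pm\mp\xi|^2$, we obtain
$$F(y+\theta^\pm)=F(y\pm\xi)\pm\tfrac12|\Pi\nabla Q(y\pm\xi)|^2+O(t^3).$$
The average of these two values is $\xi\cdot y+Q(y)+Q(\xi)+G_o(y)+O(t^3)$, where
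$$G_o(y)=\tfrac12\big(Q_3(y+\xi)+Q_3(y-\xi)\big)+\Pi\nabla Q(y)\cdot\Pi\nabla Q(\xi)$$
is odd and has coefficients $O(t^2)$.

*Step 2: the extrema on a hyperedge.* A point $z\in\overline B(y,1)$ has depths $s^\pm=1-\theta^\pm(y)\cdot(z-y)$, and $|z-y-\theta^\pm|^2\le2s^\pm$. Taylor expansion at $y+\theta^\pm$ therefore gives

$$\pm\big(F(y+\theta^\pm)-F(z)\big)=(1+O(t))\,s^\pm.\tag{10}$$

For a finite set $\mathcal X\subset\overline B(0,2)$, let $Y^\pm(y)$ be the minimum of $\bar h$ and the depths $s^\pm$ of the points of $\mathcal X\cap\overline B(y,1)$.

If $y$ lies in the rescaled domain, so does the cap of height $\bar h$ with center $y$ and direction $\theta^-(y)$. This is clear when $\operatorname{dist}(x,\partial\Omega)>2\varepsilon$. Otherwise, the points $z$ of the cap satisfy $z-y=-\xi+O(t+\sqrt h)$. By the hypothesis on $\nu(x)\cdot\nabla\varphi(x)$, the signed distance then decreases from $y$ to $z$.

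Let $\mathcal X_n$ be the set of rescaled samples in $\overline B(0,2)$. By (a), the depth $Y^-(y)$ is attained by a sample for each $y\in\mathcal X_n\cap\overline B$. Now (10) bounds both $\max_{e_y}\hat\varphi$ and $\min_{e_y}\hat\varphi$ from above, and we get

$$\mathcal L\varphi(x)\le(2\varepsilon g)^{p-1}Z(\mathcal X_n),\qquad Z(\mathcal X):=\sum_{y\in\mathcal X\cap\overline B}\Phi\Big(\xi\cdot y+G(y)+\frac{Y^-(y)-Y^+(y)}2\Big),\tag{11}$$

where $G(y)=Q(y)+Q(\xi)+G_o(y)+C(t^3+th)$.

*Step 3: concentration.* Call $\mathcal X$ regular if it satisfies the rescaled form of (b). Subsets of regular sets are regular. We claim that deleting a point $z$ from a regular set changes $Z$ by at most $C$.

One bounded summand disappears. A depth $Y^\pm(y)$ changes only if $z$ lies in the cap of height $\bar h$ with center $y$ and direction $\theta^\pm(y)$. Fix the sign, and let $y,\bar y$ be two such centers. Then
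$$|y+\theta^\pm(y)-\bar y-\theta^\pm(\bar y)|\le2\sqrt{2\bar h}.$$
The Lipschitz bound gives $|\theta^\pm(y)-\theta^\pm(\bar y)|\le\sqrt{\bar h}$, and hence
$$1-\theta^\pm(\bar y)\cdot(z-y)=\tfrac12\big(|z-y-\theta^\pm(\bar y)|^2+1-|z-y|^2\big)\le4\bar h.$$
So all these centers lie in one cap of height $4\bar h$, with center $z$ and direction $-\theta^\pm(\bar y)$. At most $C\log n$ summands change, each by at most $Ch^{\min\{1,p-1\}}$. The claim follows from (5).

Passing through $\mathcal X\cap\mathcal X'$, we see that $Z$ is $C$-Lipschitz on regular sets for the metric $\#(\mathcal X\triangle\mathcal X')$. Extend it from the regular sets to a $C$-Lipschitz function $\tilde Z$ on all finite subsets of $\overline B(0,2)$.

Condition on $X_i=x$, and let $\mathcal X'_n$ be $\mathcal X_n$ without this sample. Deleting $X_j$ changes $\tilde Z(\mathcal X_n')$ by at most $C\mathbf 1_{\{|X_j-x|\le2\varepsilon\}}$. The Doob martingale of $\tilde Z(\mathcal X_n')$ thus has increments bounded by $C$ and total conditional variance at most $Ck$. Freedman's inequality [8] gives
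$$\mathbb P\big(\tilde Z(\mathcal X_n')-\mathbb E\tilde Z(\mathcal X_n')\ge s\big)\le\exp\big(-cs^2/(k+s)\big).$$
The set $\mathcal X_n'$ is irregular with probability at most $n^{-3}$, and $Z(\mathcal X_n')$ and $\tilde Z(\mathcal X_n')$ are $O(n)$. Their expectations therefore differ by $O(1)$. Take a union bound over $i$ and $(t,F)$. With probability at least $1-Cn^{-2}$, properties (a)–(c) hold and, in all cases,

$$Z(\mathcal X_n)\le\mathbb EZ(\mathcal X_n')+C\sqrt{k\log n}=\mathbb EZ(\mathcal X_n')+Ck\varepsilon\delta.\tag{12}$$

*Step 4: the expectation.* Condition also on one sample being at $y\in B$. Let $\mu^\pm(s)$, $s\le\bar h$, be the $\mu$-measures of the caps of height $s$ with center $y$ and directions $\theta^\pm(y)$. These two caps are disjoint and do not contain $y$. So, with $n-2$ independent uniform variables $T_j\in[0,1]$, we may realize the depths as
$$Y^+=\bar h\wedge\inf\{s:\mu^+(s)\ge\min_jT_j\},\qquad Y^-=\bar h\wedge\inf\{s:\mu^-(s)\ge\min_j(1-T_j)\}.$$
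Define $Y_0^\pm$ in the same way, with $\mu_0(s)=\rho(x)\varepsilon^d\kappa(s)$ in place of both $\mu^\pm$. Then $Y=\frac12(Y_0^--Y_0^+)$ is symmetric, $|Y|\le\bar h$, and the law of $Y$ does not depend on $y$.

We always have $\mu^+\le(1+C\varepsilon)\mu_0$. Since the other cap lies in the domain, $\mu^-\ge(1-C\varepsilon)\mu_0$. By convexity, $\kappa(\lambda s)\ge\lambda\kappa(s)$ for $\lambda\ge1$ and $\lambda s\le1$. It follows that $Y^+\ge Y_0^+-C\varepsilon h$ and $Y^-\le Y_0^-+C\varepsilon h$. After enlarging the constant in $G$,
$$\mathbb EZ(\mathcal X_n')\le(n-1)\varepsilon^d\,\mathbb E\int_{\{y\in B:\ x+\varepsilon y\in\Omega\}}\Phi(\xi\cdot y+G+Y)\,\rho(x+\varepsilon y)\,dy.$$
By Lemma 3.5 with $s=C(t+h)$, the right side does not decrease when we integrate over all of $B$.

Choose coordinates with $\xi\cdot y=y_1$, and let $\sigma=\int_B|y_1|^p$. Then

$$\int_B\Phi'(y_1)y_1^2=(p-1)\sigma,\qquad\int_B\Phi'(y_1)y_j^2=\sigma\quad(j\ne1),\qquad\int_B\Phi'(y_1)=(d+p)\sigma.\tag{13}$$

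For the second identity, integrate $(y_j\partial_1-y_1\partial_j)(\Phi(y_1)y_j)$ over $B$. The third follows from the divergence theorem and $\int_{\partial B}|y_1|^p=(d+p)\sigma$.

Apply Lemma 3.4, taking for $1+S$ the quadratic Taylor polynomial of $\rho(x+\varepsilon y)/\rho(x)$, whose remainder is $O(t^3)$. By (13), the main term is
$$\frac\sigma2\Big(\Delta Q+2(d+2p-2)Q(\xi)+2\varepsilon\nabla\log\rho(x)\cdot\xi\Big)+O(t^3+th)=\frac{\sigma\varepsilon}2\mathcal N\varphi(x)+O(t^3+th).$$
This is where the exponent $q=d+2p$ arises. Together with (12),
$$Z(\mathcal X_n)\le(n-1)\varepsilon^{d+1}\rho(x)\Big[\frac\sigma2\mathcal N\varphi(x)+C\Big(\frac{\varepsilon^2}{r^3}+\frac hr+\delta\Big)\Big].$$
The right side is negative for large $C_*$, and (11) completes the proof. ∎

From now on we work on the event of Proposition 3.6, and all arguments are deterministic.

### 3.3. The estimate near the labeled vertices

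Within distance $O(\varepsilon)$ of a label, a Harnack inequality takes the place of consistency.

**Lemma 3.7.** *Fix $a\in L$ and $\Lambda\ge1$, with $\Lambda\varepsilon$ small. Let $\mathcal Lw=0$ off $L$ and $w\ge0$ on $V\cap\overline B(a,(\Lambda+2)\varepsilon)$. Then $w(x')\le C_\Lambda w(x)$ for all $x,x'\in V\cap\overline B(a,\Lambda\varepsilon)$ with $x\ne a$.*

*Proof.* Suppose first that $|x-x'|\le\varepsilon$. By (c), at most $Ck$ hyperedges contain $x$, and at least $ck$ of them contain $x'$. If $w(x')>2w(x)$, then
$$0=\mathcal Lw(x)\ge ck\,\Phi\big(w(x')-2w(x)\big)-Ck\,\Phi\big(2w(x)\big).$$
Hence $w(x')\le Cw(x)$. In general, (c) lets us join $x$ to $x'$ by at most $C\Lambda$ such steps through unlabeled vertices of $\overline B(a,\Lambda\varepsilon)$. ∎

Farther out we use barriers. The barriers of [6] are powers with exponent below the critical one. To reach the exponent $\alpha$ itself, we deform an exact solution. Put
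$$\omega=\varepsilon^\alpha+h+\delta.$$

Take coordinates with $a=0\in L$, and let $U$ be as in Lemma 3.3 with $\gamma>0$. Fix $R_0>0$ such that $\overline B(0,2R_0)\subset\Omega$ contains no other label, and such that (8), $U\asymp|x|^\alpha$ and $U\le1$ hold there.

**Lemma 3.8.** *There are a constant $\Lambda$ and functions $U_\pm$ on $\mathcal A=\{(\Lambda-2)\varepsilon\le|x|\le R_0+2\varepsilon\}$ with*
$$U_\pm\asymp|x|^\alpha,\qquad|U_\pm-U|\le C\omega,$$
*and with the following property. If $\mathcal Lw=0$ off $L$ and $\lambda>0$, then the maxima of $w-\lambda U_+$ and $\lambda U_--w$ over $V\cap\mathcal A$ are attained in the inner layer $\{|x|<\Lambda\varepsilon\}$ or in the outer layer $\{|x|>R_0\}$. The constants may depend on $U$.*

*Proof.* For $\tau,s\in[\varepsilon^\alpha,1]$ define
$$\Theta(\tau)=\varepsilon^2\tau^{-2/\alpha}+h\log\frac1\tau+\delta(1-\tau),\qquad\Gamma_\pm(s)=\int_{\varepsilon^\alpha}^se^{\pm K\Theta(\tau)}d\tau,$$
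and let $U_\pm=\Gamma_\pm(U)$. We choose first $K$ large, then $\Lambda$ large, and then $c_0$ small.

By (5), $0\le\Theta\le3$. Also $\int_{\varepsilon^\alpha}^1\Theta\le C\omega$, and $U\ge2\varepsilon^\alpha$ on $\mathcal A$. This proves the two estimates.

At the values $\tau$ taken by $U$ on $\mathcal A$,
$$K|\tau^j\Theta^{(j)}(\tau)|\le CK(\Lambda^{-2}+h\log n+\delta)\le1,\qquad0\le j\le3.$$
By (8), the functions $U_+$ and $-U_-$ therefore satisfy the derivative bounds of Proposition 3.6 at every vertex with $\Lambda\varepsilon\le|x|\le R_0$. Here $r=c|x|$, with $c$ independent of $K$. Moreover, (7) gives
$$\pm\mathcal NU_\pm=(q-1)K\Theta'(U)|\nabla U|\le-cK\Big(\frac{\varepsilon^2}{|x|^3}+\frac h{|x|}+\delta\Big).$$
For large $K$ we conclude that $\mathcal LU_+<0<\mathcal LU_-$ at these vertices. By (4), neither maximum is attained there. ∎

**Theorem 3.9.** *With probability at least $1-Cn^{-2}$, equation (1) has a unique solution, and*
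$$|u_n(x)-\ell_a|\le C(|x-a|+\varepsilon)^\alpha\qquad\text{for all }x\in V,\ a\in L.$$

*Proof.* Take $a=0$. Let $U$ minimize $\int\rho^2|\nabla U|^q$ on a small fixed ball about $0$, subject to $U(0)=0$ and $U=1$ on the boundary. Then $U\ge0$, so $\gamma\ge0$. If $\gamma=0$, the equation would hold across $0$ and force $U\equiv1$. Hence $\gamma>0$, and Lemma 3.8 applies.

Let $w=\pm(u_n-\ell_a)$. Let $m_1$ and $m_2$ be the maxima of $w$ over the vertices with $|x|\le\Lambda\varepsilon$ and $|x|\le(\Lambda+2)\varepsilon$, respectively. Both are nonnegative. By (2), $w\le CU_+$ in the outer layer, so Lemma 3.8 gives

$$w(x)\le m_1+C|x|^\alpha\qquad\text{for }|x|\le R_0.\tag{14}$$

In particular $m_2-m_1\le C\varepsilon^\alpha$. Lemma 3.7, applied to $m_2-w$ with $x'=a$, gives $m_2\le C(m_2-m_1)$. Thus $m_1\le C\varepsilon^\alpha$, and (14) proves the estimate for $|x|\le R_0$. For $|x|>R_0$ it follows from (2). ∎

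### 3.4. The convergence rate

The consistency estimate says nothing at critical points of $u$. We avoid them by perturbing $u$ to a strict supersolution and doubling the variables. The concave change of the unknown and the exponential weight for the Neumann condition are familiar from viscosity theory; see [11] and [2]. The use of regularity at contact points to obtain rates for monotone schemes is in the spirit of [5].

**Theorem 3.10.** *Let $p>1$ and $d\ge2$, and let $u$ solve (6) with $q=d+2p$. With probability at least $1-Cn^{-2}$,*
$$\max_V|u_n-u|\le C\big(\varepsilon^\alpha+\varepsilon^{1/4}+h^{1/4}+\delta^{1/2}\big).$$

*Proof.* Write $\mathcal E=\max_V|u_n-u|$.

*Step 1: the error contracts near $L'$.* Let $a\in L'$. We claim that

$$|u_n-u|(x)\le C\omega+C\mathcal E|x-a|^\alpha\qquad\text{for }x\in V\cap\overline B(a,R_0).\tag{15}$$

We may assume $a=0$, $\ell_a=0$ and $\gamma_a>0$, and we use Lemma 3.8 with $U=u$. Choose $C_1$ with $C_1U_\pm\ge1$ in the outer layer. If $|x|<\Lambda\varepsilon$ or $C_1\mathcal E\ge\frac12$, then (15) follows from Theorem 3.9. Otherwise consider
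$$u_n-(1+C_1\mathcal E)U_+\qquad\text{and}\qquad(1-C_1\mathcal E)U_--u_n.$$
Both are at most $C\omega$ in the outer layer, by the definition of $\mathcal E$. Both are at most $C\varepsilon^\alpha$ in the inner layer, by Theorem 3.9. Lemma 3.8 now gives (15).

By (15) and Theorem 3.9, there is a fixed $R>0$ such that

$$|u_n-u|(x)\le C\omega+\tfrac12\mathcal E\qquad\text{if }\operatorname{dist}(x,L')\le2R\ \text{ or }\ \operatorname{dist}(x,L)\le2\varepsilon.\tag{16}$$

*Step 2: a strict supersolution.* Let
$$\eta=M(\varepsilon^{1/4}+h^{1/4}+\delta^{1/2}).$$
We take $M$ large and then $c_0$ small, so that $\eta$ is small. The constants below do not depend on $M$.

Let $v$ minimize $\int_\Omega\rho^2(\frac1q|\nabla v|^q-\eta^{q-1}v)$ subject to $v=u$ on $L'$. Then $-\Delta_q^\rho v=\eta^{q-1}$ in $\Omega\setminus L'$, with the Neumann condition. Test the equations for $v$ and $u$ with $v-u$. Since $q>d\geq2$ and $L'\ne\emptyset$, monotonicity and Morrey's inequality give
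$$\|v-u\|_\infty^q\le C\|\nabla(v-u)\|_q^q\le C\eta^{q-1}\|v-u\|_\infty.$$
Thus $\tilde v=v-\eta v^2$ satisfies $\|\tilde v-u\|_\infty\le C\eta$. At points of $\Omega\setminus L'$ where $\nabla\tilde v\ne0$, formula (7) gives

$$\mathcal N\tilde v\le-c\Big[\Big(\frac\eta{|\nabla\tilde v|}\Big)^{q-1}+\eta|\nabla\tilde v|\Big].\tag{17}$$

*Step 3: doubling the variables.* Set
$$\psi(x,y)=A|x-y|^4e^{K(\zeta(x)+\zeta(y))},\qquad A=\eta^{-5+\frac2{q-1}}\ge\eta^{-4}.$$
For $x,y\in\overline\Omega$, Taylor's formula gives $\nu(x)\cdot(x-y)\ge\zeta(x)-C|x-y|^2$. We can therefore fix $K$, depending only on $\zeta$, so that for $x$ near $\partial\Omega$ and $y\ne x$,

$$\nu(x)\cdot\nabla_x\psi\ge\Big(2-\frac{4\operatorname{dist}(x,\partial\Omega)}{|x-y|^2}\Big)\psi.\tag{18}$$

The same holds with $x$ and $y$ interchanged.

Let $V'=\{x\in V:\operatorname{dist}(x,L')\ge R\}$. Let $(x_0,y_0)$ maximize $u_n(x)-\tilde v(y)-\psi(x,y)$ over $V'\times\overline\Omega$, and put $r=|x_0-y_0|$. Comparison with $(x_0,x_0)$ gives $Ar^4\le C$, so $r\le C\eta$. Since $u$ is Lipschitz away from $L'$,

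$$\max_{V'}(u_n-u)\le(u_n-u)(x_0)+C\eta.\tag{19}$$

We will show that $x_0$ lies in the region covered by (16). Suppose to the contrary that $\operatorname{dist}(x_0,L')>2R$ and $\operatorname{dist}(x_0,L)>2\varepsilon$.

*Step 4: regularity at $y_0$.* The point $y_0$ minimizes $\tilde v+\psi(x_0,\cdot)$. Hence $v\ge v(y_0)-CAs^4$ in $\Omega\cap B(y_0,3s)$ for every small $s>0$ with $s\ge r$. Lemma 3.2 gives $\eta^{q-1}s^q\le C(As^4)^{q-1}$, that is, $s^{3q-4}\ge c\eta^{6q-8}$. Consequently

$$r\ge c\eta^2\ge cM^2\big(\sqrt\varepsilon+\sqrt h+\delta\big).\tag{20}$$

Near $\partial\Omega$ the function $\tilde v$ is $C^1$ up to the boundary, with $\partial_\nu\tilde v=0$. By (18),

$$\partial_\nu\big(\tilde v+\psi(x_0,\cdot)\big)\ge2\psi(x_0,\cdot)>0\qquad\text{on }\partial\Omega.\tag{21}$$

So $y_0$ is an interior point, and $\nabla\tilde v(y_0)=-\nabla_y\psi(x_0,y_0)$. In particular $g:=|\nabla\tilde v(y_0)|\asymp Ar^3$. Apply Lemmas 3.2 and 3.1 to $v$ with $s=r$ and $m\asymp Ar^4\asymp gr$. Since $gr\le C$, we obtain

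$$|D^j\tilde v|\le Cg\,r^{1-j}\quad\text{in }\overline\Omega\cap B(y_0,cr),\qquad1\le j\le4.\tag{22}$$

The function $\psi(x_0,\cdot)$ satisfies the same bounds.

Let $\bar y$ be a boundary point nearest to $y_0$. The gradient of $\tilde v+\psi(x_0,\cdot)$ vanishes at $y_0$. So if $|\bar y-y_0|<cr$, then (21) and (22) give $cgr\le Cgr^{-1}|\bar y-y_0|$. In either case $\operatorname{dist}(y_0,\partial\Omega)\ge cr^2$. By (20), the ball $\overline B(y_0,2\varepsilon)$ lies in $\Omega\cap B(y_0,cr)$ for large $M$.

*Step 5: a test function at $x_0$.* At $(x_0,y_0)$, both $\nabla_x\psi$ and $-\nabla_y\psi$ equal
$$\frac{4\psi}r\Big(\frac{x_0-y_0}r+O(r)\Big).$$
There is therefore a rotation $P=I+O(r)$ that takes the direction of the first to that of the second. On $\overline B(x_0,2\varepsilon)$ define
$$Tx=y_0+P(x-x_0),\qquad\varphi(x)=\tilde v(Tx)+\psi(x,Tx).$$
All vertices in this ball belong to $V'$, and among them $x_0$ maximizes $u_n-\varphi$. By (4),

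$$\mathcal L\varphi(x_0)\ge\mathcal Lu_n(x_0)=0.\tag{23}$$

The affine map $x\mapsto(x-Tx)/r$ has bounded coefficients. So all derivatives of $\psi(x,Tx)$ of order at most four are $O(Ar^4)=O(gr)$. It follows that
$$\nabla\varphi(x_0)=\nabla_x\psi(x_0,y_0),\qquad|\nabla\varphi(x_0)|=(1+O(r))g,\qquad D^2\varphi(x_0)=P^TD^2\tilde v(y_0)P+O(gr).$$
Since $P$ matches the directions of the two gradients,
$$\mathcal N\varphi(x_0)=(1+O(r))\,\mathcal N\tilde v(y_0)+O(r).$$
A sum of two positive numbers dominates each of their weighted geometric means. With weight $2/(3q)$ on the first term, and $g\asymp Ar^3$, this gives
$$\Big(\frac\eta g\Big)^{q-1}+\eta g\ge\eta^{\frac53-\frac4{3q}}g^{1/3}\ge c\,\eta^{-\vartheta}r,\qquad\vartheta=\frac4{3q}-\frac2{3(q-1)}>0.$$
By (17), we conclude that $\mathcal N\varphi(x_0)\le-r$ for small $\eta$.

By (22), $\varphi$ satisfies the derivative bounds of Proposition 3.6 with $cr$ in place of $r$. If $\operatorname{dist}(x_0,\partial\Omega)\le2\varepsilon$, then (18) and (20) give $\nu(x_0)\cdot\nabla\varphi(x_0)\ge\psi(x_0,y_0)\ge cgr$. Finally, (20) gives
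$$\frac{\varepsilon^2}{r^3}+\frac hr+\delta+\frac\varepsilon r+\sqrt h\le CM^{-2}r.$$
For large $M$, Proposition 3.6 yields $\mathcal L\varphi(x_0)<0$, contradicting (23).

Thus (16) holds at $x_0$. By (16) and (19), $u_n-u\le C(\omega+\eta)+\frac12\mathcal E$ on $V$. Changing the sign of the labels gives the same bound for $u-u_n$. Hence $\mathcal E\le C(\omega+\eta)$. ∎

The exponent $\alpha$ cannot be increased in Theorem 3.9 or Theorem 3.10, for any $p$ and $d$.

**Theorem 3.11.** *With probability at least $1-Cn^{-2}$, the following hold. For every $a\in L'$, and in particular for every point with a largest or smallest label,*
$$|u_n(x)-\ell_a|\ge c(|x-a|+\varepsilon)^\alpha\qquad\text{for all }x\in V\text{ with }0<|x-a|\le c.$$
*Moreover, $\max_V|u_n-u|\ge c\,\varepsilon^\alpha$.*

*Proof.* Assume again that $a=0$, $\ell_a=0$ and $\gamma_a>0$, and take $U=u$. By Theorem 3.10, $u_n\ge cU_-$ in the outer layer when $c_0$ is small. Lemma 3.8 and Theorem 3.9 then give $u_n\ge c|x|^\alpha-C\varepsilon^\alpha$ for $|x|\le R_0$. So, for a fixed large $\Lambda'$,

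$$u_n(x)\ge c|x|^\alpha\qquad\text{for }\Lambda'\varepsilon\le|x|\le R_0.\tag{24}$$

Let $m$ be the minimum of $u_n$ on $V\cap\overline B(0,R_0)$. If $m<0$, it is attained at an unlabeled vertex with $|x|<\Lambda'\varepsilon$. Lemma 3.7 for $u_n-m$ then gives $u_n(0)-m\le0$, which is false. Hence $u_n\ge0$ in this ball.

By (c), there is a vertex $x'$ with $\Lambda'\varepsilon\le|x'|\le(\Lambda'+1)\varepsilon$. Lemma 3.7 and (24) give $u_n(x)\ge cu_n(x')\ge c\varepsilon^\alpha$ for $0<|x|\le\Lambda'\varepsilon$. This proves the first claim.

Applying (a) to a cap that contains $0$, we find a sample $x$ with $|x|\le C\varepsilon\sqrt h$. At this sample, $u_n(x)-u(x)\ge(c-Ch^{\alpha/2})\varepsilon^\alpha$, which proves the second claim. ∎

**Corollary 3.12.** *Let $p>1$, $d\ge2$ and $\varepsilon=\varepsilon_n\to0$.*

1. *If $n\varepsilon_n^{d+2}/\log n\to\infty$, then $\max_V|u_n-u|\to0$ almost surely.*
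2. *If $d\ge6p+1$ and $n\varepsilon_n^{d+4p}\ge\log n$, then almost surely, for all large $n$,*
$$c\,\varepsilon_n^{\frac{2p}{d+2p-1}}\le\max_V|u_n-u|\le C\,\varepsilon_n^{\frac{2p}{d+2p-1}}.$$

*Proof.* Use Theorems 3.10 and 3.11 and the Borel–Cantelli lemma. In the second case $\alpha\le\frac14$, $\delta\le\varepsilon^{2p-1}\le\varepsilon$, and $h^{1/4}\le\varepsilon^{2p/(d+1)}\le\varepsilon^\alpha$. ∎

For $p=2$ and $d\ge13$, the exact order of the error is thus $\varepsilon_n^{4/(d+3)}$ throughout the range of $\varepsilon_n$ considered in [17].

## 4. Conclusion

The simplified hypergraph $p$-Laplacian equation is well-posed uniformly in the sample size for every $p>1$. Its continuum limit is the weighted $(d+2p)$-Laplacian equation, and its largest spikes have height of exact order $\varepsilon^{2p/(d+2p-1)}$. For $d\ge6p+1$ and $n\varepsilon^{d+4p}\ge\log n$, this is also the exact order of the uniform error. We have not determined the optimal rate for $d<6p+1$, nor whether convergence persists down to the connectivity scale $n\varepsilon^d\asymp\log n$.
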